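# The Capability of Feedforward Neural Networks with Nearly Identical Hidden Units

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies three layer networks in which the weights and thresholds of all hidden units lie in an arbitrarily small neighborhood of one prescribed unit. For an arbitrary continuous activation function, we give a necessary and sufficient condition for such networks to approximate every continuous function. The only obstruction is that the activation function solves a certain finite-dimensional Riemann–Hilbert problem on some interval. We deduce that for every continuous Ω-shaped function, and indeed every continuous nonpolynomial function, the hidden parameters can be confined to any neighborhood of one explicit line segment. The Hermite network shows that this segment cannot in general be shortened.

## 1 Introduction

A three layer feedforward network with activation function $\sigma:\mathbb R\to\mathbb R$ and input $x\in I^n=[0,1]^n$ produces the output

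$$G(\sigma,x)=\sum_{j=1}^N\alpha_j\,\sigma(y_j^Tx+\theta_j).$$

For $U\subset\mathbb R^n\times\mathbb R$, let $S(\sigma,U)$ be the space of all such outputs with every $(y_j,\theta_j)\in U$.

**Definition** A function $\omega$ is *Ω-shaped* if, for some $\kappa\ge0$, it equals 1 on $[-\kappa,\kappa]$, has modulus less than 1 elsewhere, and tends to 0 at $\pm\infty$.

The main theorem of Chen and Bastani [1], modeled on that of Cybenko [2], states that $S(\omega,\mathbb R^{n+1})$ is dense in $C(I^n)$ for every continuous Ω-shaped $\omega$. Leshno, Lin, Pinkus and Schocken [3] prove the same for every continuous nonpolynomial function. That class of continuous functions cannot be enlarged, but one can ask how small the supply $U$ of hidden units may be.

Three kinds of answers are known.

- Hornik [4] shows that the weights may be confined to a neighborhood of zero, and the thresholds to an open interval on which $\sigma$ is not a polynomial.
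- If all thresholds are allowed, the theory of mean-periodic functions permits strong restrictions on the weights; see Pinkus [5, Section 3].
- If $\sigma$ is real analytic and not a polynomial, every nonempty open $U$ suffices; see Stinchcombe and White [6], who call activation functions with this property *generically comprehensively revealing*.

Related sufficient conditions for random hidden units appear in [7]. To our knowledge, no criterion has been available for a general activation function when weights and thresholds are both localized and the weights are not near zero.

**Definition** The function $\sigma$ is *universal at* $(y_0,\theta_0)$ if $S(\sigma,U)$ is dense in $C(I^n)$ for every neighborhood $U$ of $(y_0,\theta_0)$.

By [4], a continuous $\sigma$ is universal at $(0,\theta_0)$ exactly when it is not a polynomial near $\theta_0$. We settle every remaining case $y_0\ne0$. Here polynomial pieces are no longer the only obstruction.

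Let $\mathbb H$ be the upper half-plane. For $\Phi$ holomorphic on $\mathbb H$ and $E\subset\mathbb R$, we write "$\operatorname{Im}\Phi=\varphi$ near $E$" if $\operatorname{Im}\Phi(\cdot+i\eta)\to\varphi$ in $L^1_{\rm loc}$ of a neighborhood of $E$ as $\eta\downarrow0$. When $\varphi=0$, we call $\Phi$ *real near* $E$. It then continues across $E$ by reflection.

**Definition** An interval $[A,B]$, $A<B$, is *rigid* for $\sigma$ if there are a finite-dimensional complex space $V$ of holomorphic functions on $\mathbb H$, each of at most polynomial growth as $z\to\infty$, and a function $\Phi_0\in V$, such that:

- **(R1)** $\operatorname{Im}\Phi_0=\sigma$ near $[A,B]$;
- **(R2)** for each $t\in[A,B]$, $V$ is spanned by $\Phi_0$ and its members that are real near $t$;
- **(R3)** $V$ is spanned by its members that are real near $(-\infty,A]$, and also by those that are real near $[B,\infty)$.

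For example, if $\sigma$ equals a polynomial $P$ near $[A,B]$, take $V=\mathbb CP$ and $\Phi_0=iP$. We will show that rigid intervals are exactly what prevents universality.

Section 2 proves this result. Section 3 derives a test for rigidity, a strengthening of the theorems of [1] and [3], and a version for measurable functions. Section 4 treats particular Ω-shaped networks, and Section 5 concludes. Some terminology is collected in the Appendix.

## 2 Neural Network Capabilities

**Theorem 1** *Let $\sigma$ be continuous and $y_0\neq0$. Then $\sigma$ is universal at $(y_0,\theta_0)$ if and only if*

$$J_0=\{y_0^Tx+\theta_0:x\in I^n\}$$

*contains no rigid interval. In particular, $S(\sigma,U)$ is dense for every nonempty open $U$ if and only if $\sigma$ has no rigid interval.*

Besides textbook analysis, the proof uses two classical results.

**Half-plane theorem** ([8]; [9, Chapters 6–7]; [10, Section 16.1]) *If $\varphi\not\equiv0$ is bounded and holomorphic in $\operatorname{Re}u>0$, there is a real number $\tau=\tau(\varphi)$, its type, with the following properties.*

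*(a) $|\varphi(u)|\le Ce^{\tau\operatorname{Re}u}$.*

*(b) As $R\to\infty$, $R^{-1}\log|\varphi(Ru)|\to\tau\operatorname{Re}u$ in $L^1$ on bounded subsets of the half-plane.*

*(c) $R^{-1}\log|\varphi(Re^{i\vartheta})|\to\tau\cos\vartheta$ for almost every $|\vartheta|<\pi/2$. The limit holds for every such $\vartheta$ if $R$ avoids a set of finite logarithmic length.*

Let $\mathcal N$ be the field of quotients of bounded holomorphic functions on this half-plane. The type extends to $\mathcal N$, with $\tau(0)=-\infty$, and (b) and (c) remain true for nonzero elements. Consequently

$$\tau(\varphi\psi)=\tau(\varphi)+\tau(\psi),\qquad \tau(\varphi+\psi)\le\max\{\tau(\varphi),\tau(\psi)\},\qquad \tau(\varphi(w\,\cdot))=w\tau(\varphi)\quad(w>0).$$

**Plemelj's theorem** ([11, Chapter 3]) *Let $c_0<\dots<c_m$, and let $M:\mathbb R\setminus\{c_j\}\to GL_d(\mathbb C)$ be locally constant. There are holomorphic $GL_d(\mathbb C)$-valued functions $Y_+$ and $Y_-$ on the upper and lower half-planes which continue invertibly across $\mathbb R\setminus\{c_j\}$, satisfy $Y_+=MY_-$ there, and have at most power growth at the $c_j$ and at infinity.*

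This is the boundary form of the statement that every monodromy representation comes from a system with regular singular points.

As in [2], we argue by duality. In Lemmas 1–5, $\sigma$ need only be locally bounded and Borel measurable.

**Definition** A nonzero real $g\in C_c^\infty(\mathbb R)$ is a *local annihilator* of $\sigma$ if

$$\int\sigma(wt+\theta)g(t)\,dt=0\quad\text{for all }(w,\theta)\text{ near }(1,0).\tag{1}$$

Thus we must decide when a continuous wavelet transform can vanish on an open set. For transforms that vanish identically, see [12].

**Lemma 1** *If $[A,B]$ is rigid, then $\sigma$ has a local annihilator supported in $(A,B)$.*

**Proof.** This is clear if $\sigma$ vanishes almost everywhere on a subinterval, so assume it does not.

For each $t\in(A,B)$, the space $V$ has a basis whose imaginary parts near $t$ are $\sigma,0,\dots,0$. To see this, take a maximal independent family $\Psi_j$ of members real near $t$. If $\Phi_0$ is outside their span, adjoin it and use (R2). Otherwise the $\Psi_j$ form a basis and $\Phi_0=\sum\lambda_j\Psi_j$. Then $\Psi=\sum(\operatorname{Im}\lambda_j)\Psi_j$ equals $\sigma$ near $t$, so it is nonzero. Exchange a suitable $\Psi_j$ for $i\Psi$.

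Write a fixed basis of $V$ as a column $\Phi$ of length $d$. By compactness and (R3), there are points $A<c_0<\dots<c_m<B$ and a locally constant $\Lambda:\mathbb R\setminus\{c_j\}\to GL_d(\mathbb C)$ with the following property. Near the closure of each complementary interval, with the value of $\Lambda$ on that interval,

$$\operatorname{Im}(\Lambda\Phi)=\begin{cases}\sigma e_1&\text{for the bounded intervals},\\0&\text{for the two unbounded intervals}.\end{cases}$$

Let $\Lambda_0$ be the value on $(-\infty,c_0)$. Expanding $\Phi_0$ in the basis $\Lambda_0\Phi$ gives a real vector $\ell$ with $\sigma=\ell^T\Lambda_0\Phi$ near $[A,c_0]$. For $(w,\theta)$ near $(1,0)$, all these relations also hold for $\tilde\Phi(z)=\Phi(wz+\theta)$ and $\tilde\sigma(t)=\sigma(wt+\theta)$.

Apply Plemelj's theorem with $M=\Lambda^T\bar\Lambda^{-T}$, and put $Z=\Lambda^{-T}Y_+=\bar\Lambda^{-T}Y_-$ on the real line. For complex $h\in C_c^\infty(A,c_0)$, define

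$$\Gamma(z)=\frac1{2\pi i}\int\frac{h(t)Z(t)^{-1}\ell}{t-z}\,dt.$$

Its boundary values satisfy $\Gamma_+-\Gamma_-=hZ^{-1}\ell$. Vanishing of $\Gamma$ to a prescribed order at the $c_j$ and at infinity imposes finitely many linear conditions on $h$. We can therefore choose $h\ne0$ so that $Y_\pm\Gamma$ are continuous on the closed half-planes and are $O(|z|^{-k-2})$, where $\Phi=O(|z|^k)$.

Locally, each component of $\Lambda\Phi$ is the Cauchy transform of a bounded compactly supported function plus a function holomorphic across the axis. Hence $\Phi$ attains its boundary values in $L^2_{\rm loc}$. Cauchy's theorem in the two half-planes gives

$$\int\tilde\Phi^TY_+\Gamma_+\,dt=0=\int\overline{\tilde\Phi}^{\,T}Y_-\Gamma_-\,dt.$$

The difference of the integrands is $(\Lambda\tilde\Phi)^TZ\Gamma_+-(\overline{\Lambda\tilde\Phi})^TZ\Gamma_-$. This equals $\tilde\sigma g_0$, where

$$g_0=\begin{cases}h&\text{on }(-\infty,c_0),\\2i\,e_1^TZ\Gamma&\text{on }(c_0,c_m),\\0&\text{on }(c_m,\infty).\end{cases}$$

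The function $g_0$ is nonzero, is independent of $(w,\theta)$, and satisfies (1). Take a nonzero real or imaginary part and convolve it with a narrow mollifier. Q.E.D.

We turn to the converse. Fix a local annihilator $g$, and let $[A,B]$ be the convex hull of its support. Choose a bounded, real, compactly supported $f$ that equals $\sigma$ near $[A,B]$ and whose essential support extends beyond both $A$ and $B$. The function

$$F(w,\theta)=\int f(wt+\theta)g(t)\,dt$$

is smooth for $w>0$. There are $\varepsilon,\eta,L>0$ such that $F(w,\cdot)$ is supported in $\varepsilon\le|\theta|\le L$ whenever $|\log w|<2\eta$.

Put $\hat f(u)=\int f(t)e^{-ut}dt$ and $\check g(u)=\int g(t)e^{ut}dt$. For complex $s,s'$ with $s'-s\in(-2\eta,2\eta)$, define

$$K_\pm(s,s')=\int_{\pm\theta>0}F(e^{s'-s},\theta)\exp(-\theta e^s)\,d\theta.$$

Fubini's theorem gives

$$K_+(s,s')+K_-(s,s')=\hat f(e^s)\,\check g(e^{s'}).\tag2$$

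The central observation is that the gap in the support of $F$ forces each summand to have finite rank.

**Lemma 2** *There are finitely many entire functions $a_l,b_l$, each of the two families linearly independent, such that*

$$K_+(s,s')=\sum_l a_l(s)b_l(s')\qquad(s\in\mathbb C,\ s'-s\in(-\eta,\eta)).$$

*These functions are $O(e^{C|s|})$ in some left half-plane.*

**Proof.** Write $K=K_+$ and $J=(-\eta,\eta)$. For $m$-tuples $P,Q$ in $J$, let $K(z+P,z+Q)$ denote the matrix with entries $K(z+p_i,z+q_j)$.

*Finite rank.* As functions of $u=e^z$, the entries of $K_\pm(z+P,z+Q)$ are Laplace transforms of functions supported in $\pm[\varepsilon',L']$, where $\varepsilon'=\varepsilon e^{-\eta}$ and $L'=Le^\eta$. Hence $\det K(z+P,z+Q)$ is the transform of a function supported in $[m\varepsilon',\infty)$.

By (2), this matrix is also a matrix of rank at most one minus $K_-(z+P,z+Q)$. Expand the determinant by multilinearity in the columns. Terms with two columns from the rank one matrix vanish, so the same function is supported in $(-\infty,L'-(m-1)\varepsilon']$. The determinant is therefore zero when $(2m-1)\varepsilon'>L'$.

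Let $\rho$ be the largest size of such a determinant that is not identically zero. If $\rho=0$, there is nothing more to prove.

*Local factorization.* Take $P,Q$ of size $\rho$ for which $X(z)=K(z+P,z+Q)$ has $\det X\not\equiv0$. All bordered determinants vanish. Thus, wherever $X(z)$ is invertible, we have for $p,q\in J$

$$K(z+p,z+q)=\xi(z,p)K(z+P,z+q),\qquad \xi(z,p)=K(z+p,z+Q)X(z)^{-1}.\tag3$$

Let $\Xi(z)$ be the matrix with rows $\partial_p\xi(z,p_i)$. On a convex open set $\Delta$ where $X$ is invertible, choose an invertible holomorphic solution of $Y'=\Xi Y$.

Fix $s'\in\Delta$. Differentiating (3) at $p=p_i$ shows that the column $z\mapsto K(z+P,s')$ solves the same equation on the segment $\{z\in\Delta:s'-z\in J\}$. Using (3) once more with $p=0$, we obtain on this segment

$$K(z,s')=a(z)b(s'),\qquad a(z)=\xi(z,0)Y(z),\quad b(s')=Y(s')^{-1}K(s'+P,s').\tag4$$

The row $a$ and the column $b$ are holomorphic on $\Delta$.

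*Growth.* Choose $P,Q$ so that $\det X$ has the least possible order of vanishing at $u=0$. By Cramer's rule, $\xi(z,p)$ is then holomorphic in $u$ on a fixed disc about 0. It is smooth in $p$ by Cauchy's formula. We may thus take for $\Delta$ a left half-plane on which $\Xi$, $\xi(\cdot,0)$ and $K(s'+P,s')$ are bounded. Gronwall's inequality for $Y$ and $Y^{-1}$ gives the stated growth. Passing to a shortest representation makes both families independent.

*Continuation.* Replacing $(P,Q)$ by $(P+h,Q+h)$, with $h$ small and real, replaces $X(z)$ by $X(z+h)$. So a factorization (4) exists near every diagonal point $(s_0,s_0)$. It extends $K$ holomorphically near that point, and the extension is unique because $s'-s\in\mathbb R$ defines a real hypersurface.

In a shortest representation of this germ, the spans of the left and right factors are determined by the germ. The representation remains shortest at neighboring points, by the identity theorem. Members of these spans therefore continue along every path in $\mathbb C$, and they are entire by the monodromy theorem. Finally, for each $r\in J$, the identity $K(s,s+r)=a(s)b(s+r)$ extends from a half-plane to all $s$. Q.E.D.

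Using Lemma 2 and (2), regard $K_\pm$ as entire functions on $\mathbb C^2$. Let $\mathcal A_\pm$ be the span of the functions $K_\pm(\cdot,s')$, and $\mathcal B_\pm$ the span of the functions $K_\pm(s,\cdot)$. These spaces are finite-dimensional. We view their members as functions of $u=e^s$ on the Riemann surface of the logarithm. By (2), for either sign,

$$\mathcal A:=\mathcal A_++\mathcal A_-=\mathcal A_\pm+\mathbb C\hat f,\qquad \mathcal B:=\mathcal B_++\mathcal B_-=\mathcal B_\pm+\mathbb C\check g.$$

Let $D_+=\{|\arg u|<\pi/2\}$ and $D_-=\{|\arg u-\pi|<\pi/2\}$. We identify $D_-$ with $D_+$ by rotation and write $\tau_\pm$ for the type on $D_\pm$.

**Lemma 3** *Every nonzero $a\in\mathcal A\cup\mathcal B$ belongs to $\mathcal N$ on both half-planes, and $\tau_+(a)+\tau_-(a)\ge0$. Moreover, uniformly as $|u|\to\infty$ in $0\le\arg u\le\pi$,*

$$\log|a(u)|\le\tau_\pm(a)|\operatorname{Re}u|+o(|u|)\qquad(\pm\operatorname{Re}u\ge0).\tag5$$

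**Proof.** We first show that $a$ is a quotient of two holomorphic functions that are

$$O\big((|u|+|u|^{-1})^Ce^{C|\operatorname{Re}u|}\big)\qquad(-\pi/2\le\arg u\le3\pi/2).\tag6$$

Such quotients form a vector space containing $\hat f$ and $\check g$. It suffices to treat the $a_l$, since the argument for the $b_l$ is symmetric.

For small $h>0$, the square matrices $\mathbf A(s)=(a_l(s+jh))_{j,l}$ and $\mathbf B(s)=(b_l(s+jh))_{l,j}$ have determinants that are not identically zero. Indeed, after division by a power of $h$, these determinants tend to the Wronskians.

The entries of $X_0=\mathbf A(s)\mathbf B(s)$ and $X_1=\mathbf A(s+h)\mathbf B(s)$ are Laplace transforms, in $u$, of compactly supported functions. Write $\det X_0=cu^kD(u)$ with $D(0)=1$, and put $\lambda=e^h$. In the variable $u$,

$$D(u)\mathbf A(\lambda u)=(cu^k)^{-1}X_1(u)\operatorname{adj}X_0(u)\,\mathbf A(u).$$

The entire function $\Pi(u)=\prod_{j\ge1}D(\lambda^{-j}u)$ satisfies $\Pi(0)=1$ and $\Pi(\lambda u)=D(u)\Pi(u)$. Thus both $W=\Pi$ and $W=\Pi\mathbf A$ satisfy

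$$\|W(\lambda u)\|\le Ce^{C|\operatorname{Re}u|}\|W(u)\|\qquad(|u|\ge1).$$

Iterate this from $1\le|u|\le\lambda$. There are $O(\log|u|)$ steps, and the exponents form a geometric series, so (6) holds for $|u|\ge1$. For $|u|\le1$ it follows from Lemma 2.

Multiplication by $u^C(1+u)^{-2C}e^{-Cu}$ makes a function satisfying (6) bounded on $D_+$. Hence $a\in\mathcal N$ there, and likewise on $D_-$.

By (b), the subharmonic functions $R^{-1}\log|a(Ru)|$ converge in $L^1_{\rm loc}$ of the sector $-\pi/2<\arg u<3\pi/2$. The limit is the continuous function equal to $\tau_\pm(a)|\operatorname{Re}u|$ on $D_\pm$. It must be subharmonic, so $\tau_+(a)+\tau_-(a)\ge0$. The sub-mean value inequality on small discs centered on the upper unit semicircle gives (5). Q.E.D.

The next lemma shows that the decay of a finite rank kernel cannot be caused by cancellation.

**Lemma 4** *Let $\mathcal P,\mathcal Q\subset\mathcal N$ be finite-dimensional, and let $K\in\mathcal P\otimes\mathcal Q$. Suppose that $u\mapsto K(u,wu)$ has type at most $-\varepsilon<0$ for all $w$ near 1. Then $K$ is a sum of products $a\otimes b$ with $a\in\mathcal P$, $b\in\mathcal Q$ and $\tau(a)+\tau(b)<0$.*

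**Proof.** Consider the residue field $\Bbbk=\{\tau\le0\}/\{\tau<0\}$, which contains $\mathbb C$. The dilations $\delta_w\varphi(u)=\varphi(wu)$ act on it as automorphisms.

*An element fixed by all $\delta_w$ with $w$ near 1 is a constant.* Such an element is fixed by all dilations. If $\varphi$ represents it, then $\delta_2\varphi-\varphi$ and $\delta_3\varphi-\varphi$ have negative type. By (c), both decay exponentially on some ray free of poles of $\varphi$.

On that ray, $\varphi_\infty(u)=\lim_j\varphi(2^ju)$ exists locally uniformly, and $\varphi-\varphi_\infty$ decays exponentially. The continuous function $\varphi_\infty$ is invariant under dilation by 2 and by 3, so it is constant. The last part of (c) gives $\tau(\varphi-\varphi_\infty)<0$.

*If $\beta_j\in\Bbbk$ are independent over $\mathbb C$, and $\sum_j\gamma_j\delta_w\beta_j=0$ on an open interval of $w$ with fixed $\gamma_j\in\Bbbk$, then all $\gamma_j=0$.* We use Artin's argument for the independence of characters. Take a nontrivial relation with the fewest terms, over all intervals, and normalize one coefficient to 1. Apply $\delta_\lambda$ with $\lambda$ near 1, and subtract the two relations on the intersection of their intervals. Minimality gives $\delta_\lambda\gamma_j=\gamma_j$ for all $j$. So the $\gamma_j$ are constants, which contradicts independence.

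Functions of distinct types are independent, so only finitely many types occur in $\mathcal P$ and $\mathcal Q$. Choose bases $a_i$ and $b_j$ in which the members of each type are independent modulo functions of smaller type. Write $K=\sum c_{ij}a_i\otimes b_j$.

Among the pairs $(\tau(a_i),\tau(b_j))$ with $c_{ij}\ne0$, choose $(\alpha,\beta)$ maximizing first $\alpha+\beta$ and then $\beta$. Suppose that $\alpha+\beta\ge0$. For all $w$ slightly greater than 1, the number $\alpha+w\beta$ exceeds $-\varepsilon$ and the corresponding number for every other pair. Summing only over the terms with the pair $(\alpha,\beta)$, we get

$$\sum_j\Big(\sum_i c_{ij}e^{-\alpha u}a_i\Big)\,\delta_w(e^{-\beta u}b_j)=0\quad\text{in }\Bbbk.$$

The second assertion above and the choice of bases force all these $c_{ij}$ to vanish, a contradiction. Q.E.D.

**Lemma 5** *If $[A,B]$ is the convex hull of the support of a local annihilator, then $[A,B]$ is rigid. Moreover, $\sigma$ agrees almost everywhere near $A$ with a real analytic function.*

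**Proof.** For real $t$, define the subspaces

$$E_\pm(t)=\{a\in\mathcal A:\tau_\pm(a)<\mp t\},\qquad E'_\pm(t)=\{b\in\mathcal B:\tau_\pm(b)<\pm t\}.$$

As $t$ increases, $E_+(t)$ decreases and $E_-(t)$ increases. Lemma 3 gives $E_+(t)\cap E_-(t)=0$ and $E'_+(t)\cap E'_-(t)=0$. By (a), the Paley–Wiener theorem and the choice of $f$,

$$\tau_+(\check g)=B,\qquad\tau_-(\check g)=-A,\qquad\hat f\notin E_+(A),\qquad\hat f\notin E_-(B).\tag7$$

*Step 1: decomposition at every point.* In the variables $u$ and $wu$, the kernel $K_\pm$ is $O(e^{-\varepsilon|\operatorname{Re}u|})$ on $D_\pm$ for $w$ near 1. Lemma 4 therefore gives, for every $t$,

$$K_\pm\in E_\pm(t)\otimes\mathcal B+\mathcal A\otimes E'_\pm(t).\tag8$$

Let $\chi$ be a linear functional on $\mathcal A$ that vanishes on $E_+(t)+E_-(t)$. By (8) and (2),

$$b_\pm:=(\chi\otimes\mathrm{id})K_\pm\in E'_\pm(t),\qquad b_++b_-=\chi(\hat f)\check g.\tag9$$

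If $\chi(\hat f)=0$, then $b_+=b_-=0$. In that case $\chi$ vanishes on $\mathcal A_+$ and $\mathcal A_-$, so $\chi=0$. This and the symmetric argument prove

$$\mathcal A=E_+(t)+E_-(t)+\mathbb C\hat f,\qquad\mathcal B=E'_+(t)+E'_-(t)+\mathbb C\check g.\tag{10}$$

*Step 2: the endpoints.* For $t<A$ we have $\check g\in E'_-(t)$, so $\mathcal B=E'_+(t)\oplus E'_-(t)$. Both dimensions are lower semicontinuous in $t$, and their sum is constant. Hence both are constant on $(-\infty,A)$. Since $E'_+(t)=0$ for very negative $t$, we get $E'_+(A)=\bigcup_{t<A}E'_+(t)=0$.

Now (8) gives $\mathcal A_+\subset E_+(A)$. Equality holds because $\mathcal A=\mathcal A_++\mathbb C\hat f$ and $\hat f\notin E_+(A)$. Also, at $t=A$, (9) gives $\chi(\hat f)\check g\in E'_-(A)$. By (7) this forces $\chi(\hat f)=0$, and hence $\chi=0$. The same reasoning applies at $B$, so

$$\mathcal A_+=E_+(A),\qquad\mathcal A_-=E_-(B),\qquad\mathcal A=\mathcal A_+\oplus E_-(A)=E_+(B)\oplus\mathcal A_-.\tag{11}$$

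*Step 3: removing the effect of the cutoff.* In the variable $s$, define conjugations

$$\iota_+a(s)=\overline{a(\bar s)},\qquad\iota_-a(s)=\overline{a(\bar s+2\pi i)}.$$

Both kernels are real on $\mathbb R^2$ and on $(\mathbb R+i\pi)^2$. This follows from their definition near the diagonal, and then everywhere on these planes by analyticity. Hence both conjugations preserve each of $\mathcal A_+$ and $\mathcal A_-$. They also fix $\hat f$, and $\iota_\pm$ preserves $E_\pm(t)$.

By (11), there are unique $f_-\in E_-(A)$ and $f_+\in E_+(B)$ with $\hat f-f_-\in\mathcal A_+$ and $\hat f-f_+\in\mathcal A_-$. Uniqueness gives $\iota_\pm f_\pm=f_\pm$, and monotonicity gives $f_\pm\in\mathcal A_\pm$. Therefore

$$f_0:=\hat f-f_+-f_-\in\mathcal A_0:=\mathcal A_+\cap\mathcal A_-.$$

Let $t\in[A,B]$ and $a\in\mathcal A_0$. By (10), $a=a_++a_-+c\hat f$ with $a_\pm\in E_\pm(t)$. Thus

$$a-cf_0=(a_++cf_+)+(a_-+cf_-).$$

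The two summands lie in $E_+(t)\subset\mathcal A_+$ and $E_-(t)\subset\mathcal A_-$ respectively. Their sum is in $\mathcal A_0$, so each is in $\mathcal A_0$. Hence

$$\mathcal A_0=(E_+(t)\cap\mathcal A_0)+(E_-(t)\cap\mathcal A_0)+\mathbb Cf_0\qquad(A\le t\le B).\tag{12}$$

*Step 4: construction of $V$.* By Lemma 2, there is an integer $k\ge1$ such that $u^ka(u)$ is bounded near $u=0$ in $0\le\arg u\le\pi$ for each $a\in\mathcal A$. Define

$$Ta(z)=\frac1\pi\int_0^{i\infty}u^ka(u)e^{uz}\,du\qquad(z\in\mathbb H).$$

By (5), this is holomorphic on $\mathbb H$. Also by (5), the path can be rotated to $\arg u=0$ when $\operatorname{Re}z<-\tau_+(a)$, and to $\arg u=\pi$ when $\operatorname{Re}z>\tau_-(a)$. The three representations show the following.

- $Ta$ is bounded for large $|z|$ in $\mathbb H$.
- If $a\in E_+(t)$, then $Ta$ continues across $(-\infty,t]$, and it is real near that set if $\iota_+a=a$.
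- If $a\in E_-(t)$, then $Ta$ continues across $[t,\infty)$, and it is real near that set if $\iota_-a=a$.

Direct integration shows that $T\hat f$ is the $k$th derivative of the Cauchy transform $\mathcal Cf$. Since $\hat f\in E_+(A)+E_-(A)$, the function $\mathcal Cf$ continues across $A$. Thus $\sigma=\operatorname{Im}\mathcal Cf$ is analytic near $A$.

Let $V$ consist of the holomorphic $\Phi$ on $\mathbb H$ with $\Phi^{(k)}\in T\mathcal A_0$. This space is finite-dimensional, and its members have polynomial growth. Choose $k$-fold primitives $\Phi_\pm$ of $Tf_\pm$ that are real near $[A,B]$. Then

$$\Phi_0=\mathcal Cf-\Phi_+-\Phi_-$$

has $\Phi_0^{(k)}=Tf_0$ and satisfies (R1).

Each space $E_\pm(t)\cap\mathcal A_0$ is spanned by its $\iota_\pm$-fixed elements. Their images under $T$ have $k$-fold primitives that are real near the corresponding half-line, and $1,z,\dots,z^{k-1}$ are real everywhere. So (12) gives (R2), and the inclusion $\mathcal A_0\subset E_+(A)\cap E_-(B)$ gives (R3). Q.E.D.

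**Proof of Theorem 1.** Suppose that $S(\sigma,U)$ is not dense for some open $U\ni(y_0,\theta_0)$. By the Hahn–Banach and Riesz theorems, a nonzero finite signed measure $\mu$ on $I^n$ annihilates it.

The parameters $(y,\theta)\in U$ for which $y^Tx+\theta$ maps $I^n$ into the interior of $J_0$ form an open set. It is nonempty, since we may contract $y_0^Tx+\theta_0$ slightly toward the midpoint of $J_0$. The Fourier transform of $\mu$ is analytic and not identically zero. Hence it is nonzero at $y_1$ for some $(y_1,\theta_1)$ in this set.

The image $\nu$ of $\mu$ under $x\mapsto y_1^Tx+\theta_1$ is therefore nonzero, and

$$\int\sigma(wt+\theta)\,d\nu(t)=\int\sigma(wy_1^Tx+w\theta_1+\theta)\,d\mu(x)=0$$

for $(w,\theta)$ near $(1,0)$. A narrow mollification of $\nu$ is a local annihilator supported in $J_0$. By Lemma 5, $J_0$ contains a rigid interval.

Conversely, suppose that $J_0$ contains a rigid interval, and take $g$ from Lemma 1. The function $y_0^Tx+\theta_0$ attains its minimum and maximum at two opposite vertices of $I^n$. Parametrize the diagonal joining them as $x(t)$, with $y_0^Tx(t)+\theta_0=t$. For $(y,\theta)$ near $(y_0,\theta_0)$, the affine map $t\mapsto y^Tx(t)+\theta$ is near the identity. So the nonzero functional

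$$\varphi\mapsto\int\varphi(x(t))g(t)\,dt$$

annihilates $S(\sigma,U)$ for a sufficiently small $U$.

The last assertion follows because every nonempty open set contains a point with $y_0\ne0$, and every nondegenerate compact interval occurs as $J_0$. Q.E.D.

## 3 Generalization and Further Discussion

Rigidity is very restrictive, and the following test often rules it out at once.

**Lemma 6** *Let $[A,B]$ be rigid for a continuous $\sigma$.*

*(i) Near $B$, $\sigma$ agrees with a function holomorphic on $\mathbb C\setminus(-\infty,B-\delta]$ for some $\delta>0$. For large $|z|$, this function continues around infinity any number of times, with polynomial growth in each sector of finite opening. The mirror statement holds at $A$.*

*(ii) If $\sigma$ is real analytic near $[A,B]$, then it is a polynomial on $[A,B]$.*

**Proof.** Write $\Phi_0=\sum\lambda_j\Psi_j$ with $\Psi_j\in V$ real near $[B,\infty)$. Then $\sum(\operatorname{Im}\lambda_j)\Psi_j$ equals $\sigma$ near $B$ and extends to the slit plane by reflection. By (R3), continuation through either half-line carries $V$ into $\{\overline{\Phi(\bar z)}:\Phi\in V\}$, and carries that space back into $V$. This proves (i).

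In (ii), $\Phi_0-i\sigma$ is holomorphic just above $[A,B]$ and has real boundary values, so $\Phi_0$ continues across $[A,B]$. By (R2) and (R3), every member of $V$ continues across every real point. A member real near $(-\infty,A]$ is then real on all of $\mathbb R$. By reflection and Liouville's theorem it is a polynomial. Such members span $V$, so $\Phi_0$ is a polynomial. Q.E.D.

We can now strengthen the main theorem of [1], and the continuous case of [3], with no additional hypothesis on the activation function.

**Theorem 2** *Let $\sigma$ be continuous and not a polynomial. Let $t_0$ be a point at which $\sigma$ is not real analytic, or any point if there is none. Then, for every $y_0\in\mathbb R^n$, the space $S(\sigma,U)$ is dense in $C(I^n)$ whenever $U$ is an open set containing the segment*

$$\{(y_0,\ t_0-y_0^Tx):x\in I^n\}.$$

*This applies to every continuous Ω-shaped function. If $\kappa>0$, one may take $t_0=\kappa$.*

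**Proof.** By compactness, there is $\delta>0$ such that $(y,\theta)\in U$ whenever $|y-y_0|<\delta$ and $\theta$ is within $\delta$ of $t_0-y^TI^n$.

Suppose that $\mu\ne0$ annihilates $S(\sigma,U)$. As before, choose $y$ with $|y-y_0|<\delta$ such that the image of $\mu$ under $x\mapsto y^Tx$ is nonzero. Convolve this image with a mollifier supported in $[-\delta/3,\delta/3]$, obtaining $g\ne0$. Let $A_0=\min\operatorname{supp}g$ and $\theta_1=t_0-A_0$.

Then $(y,\theta_1+r)\in U$ for $|r|\le\delta/3$. Hence $g(\cdot-\theta_1)$ is a local annihilator whose support begins at $t_0$. By Lemma 5, $\sigma$ is analytic at $t_0$ and has a rigid interval. By the choice of $t_0$, it is analytic everywhere. Lemma 6(ii) now makes it a polynomial, a contradiction.

Finally, an Ω-shaped function is not a polynomial, and it is not analytic at $\kappa$ when $\kappa>0$. Q.E.D.

For $y_0=0$, Theorem 2 is contained in [4]. The idea of moving a singular hyperplane to the edge of a support is familiar from support theorems for Radon transforms [13].

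The criterion is unchanged for discontinuous activation functions, which include the measurable Ω-shaped functions.

**Theorem 3** *Let $\sigma$ be locally bounded and Borel measurable, let $y_0\ne0$, and let $1\le p<\infty$. Then $S(\sigma,U)$ is dense in $L^p(I^n)$ for every neighborhood $U$ of $(y_0,\theta_0)$ if and only if $J_0$ contains no rigid interval.*

**Proof.** If density fails, there is a nonzero annihilating measure with a density in the dual of $L^p$. The first half of the proof of Theorem 1 applies to it.

Conversely, the measure constructed in the second half has compact support in the interior of $I^n$. Translating $x$ slightly only changes the thresholds slightly. Convolution with a narrow mollifier on $\mathbb R^n$ therefore gives a nonzero bounded function that annihilates $S(\sigma,U')$ for a smaller neighborhood $U'$. Q.E.D.

All three theorems extend to several output units by treating the outputs separately.

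They also apply to random hidden units. Suppose that $\sigma$ is continuous and has no rigid interval. Draw the parameters independently from any distribution whose support has an interior point. Almost surely the sample is dense in that support, so by Theorem 1 the sampled units span a dense subspace of $C(I^n)$.

## 4 Network Examples

**Rough activation functions.** By Lemma 6(i), a continuous function that is nowhere analytic has no rigid interval. Every such function, Ω-shaped or not, is universal at every hidden unit.

**Exponential peaks.** Let $\omega(t)=\exp(-|t|^p)$ with $p>0$. A rigid interval would have $B>0$ or $A<0$. In the first case, the continuation $\exp(-z^p)$ equals $\exp(|z|^p)$ on the ray $\arg z=\pi/p$, contrary to Lemma 6(i). The second case is symmetric. So $\omega$ is universal at every hidden unit.

**Power peaks.** Let $0<p<1$, and let $\omega$ be a continuous Ω-shaped function equal to $1-|t|^p$ near 0. It can be chosen to be a polynomial on no interval. Nevertheless, every small interval $[-\delta,\delta]$ is rigid, with

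$$V=\operatorname{span}\{1,z^p\},\qquad\Phi_0(z)=i-\frac{ie^{-i\pi p/2}z^p}{\cos(\pi p/2)}.$$

Indeed, $\operatorname{Im}\Phi_0=1-|t|^p$ on the axis, and $V$ is spanned by $\Phi_0$ and 1. Also, $z^p$ is real on the positive axis and $e^{-i\pi p}z^p$ on the negative axis. This obstruction reflects the classical fact that $\int_{-1}^1|t-s|^p(1-s^2)^{-(1+p)/2}ds$ is constant for $|t|<1$.

Thus $\omega$ is not universal at any unit with $y_0\neq0$ whose hyperplane $y_0^Tx+\theta_0=0$ meets the interior of the cube. This happens although $\omega$ has the same leading singularity as $\exp(-|t|^p)$.

**The Hermite network.** The activation function used in [1] equals $2|t/h|^3-3|t/h|^2+1$ for $|t|\le h$ and vanishes elsewhere. Since it is piecewise cubic, it is universal at no unit with $y_0\ne0$. Theorem 2 applies with $t_0=0$ and uses a threshold interval of length $\|y_0\|_1$.

This length is the least possible when $0<\|y_0\|_1\le h$. Let $\Theta$ be any shorter closed interval. The three intervals $c-\Theta$, for $c\in\{-h,0,h\}$, are closed and disjoint, and each is shorter than $y_0^TI^n$. They therefore cannot cover $y_0^TI^n$. Hence there is a ball in $I^n$ on which $y^Tx+\theta$ avoids all three knots for every $(y,\theta)$ near $\{y_0\}\times\Theta$. On that ball every network output is a polynomial of degree at most three, so density fails.

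## 5 Conclusion

We have determined when small perturbations of a single hidden unit suffice for universal approximation. For a unit with nonzero weight vector, they suffice exactly when the range of its input contains no rigid interval. This characterizes the continuous activation functions for which every nonempty open parameter set gives density. For every continuous Ω-shaped function, any neighborhood of one explicit segment is enough.

These results concern density only. Bounds on the number of hidden units and on the output weights, as the neighborhood shrinks, are left for further work.

## Appendix

**Definition** The *Cauchy transform* of a bounded, real, compactly supported function $f$ is

$$\mathcal Cf(z)=\frac1\pi\int\frac{f(t)}{t-z}\,dt\qquad(z\in\mathbb H).$$

As $\eta\downarrow0$, $\mathcal Cf(\cdot+i\eta)$ converges in $L^2(\mathbb R)$, and the imaginary part of the limit is $f$.

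**Definition** For function spaces $\mathcal P$ and $\mathcal Q$, the space $\mathcal P\otimes\mathcal Q$ consists of the finite sums of functions $(a\otimes b)(u,v)=a(u)b(v)$, with $a\in\mathcal P$ and $b\in\mathcal Q$. For a linear functional $\chi$ on $\mathcal P$, we put $(\chi\otimes\mathrm{id})(a\otimes b)=\chi(a)b$.

**Definition** A set $E\subset[1,\infty)$ has *finite logarithmic length* if $\int_E dR/R<\infty$.
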